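\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{model}[theorem]{Model}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Filter}{Filter}
\DeclareMathOperator{\Est}{Est}

\title{Gaussian Phase Retrieval with Heavy Tails and Adversarial
Corruption: A Short Proof with One Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval asks for a signal $x^*\in\R^n$ given measurements
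$y_i=\ip{a_i}{x^*}^2+\zeta_i$. Suppose that the $a_i$ are Gaussian, the noise
is heavy-tailed with variance $\sigma^2$, and an adversary rewrites an
$\epsilon$-fraction of the pairs $(a_i,y_i)$. Das and Batra (AISTATS 2026)
showed that error $O(\sigma\sqrt\epsilon/\|x^*\|)$ is attainable in polynomial
time from $\tilde O(n)$ samples. Their proof imports theorems on robust PCA,
robust mean estimation and robust gradient descent. We give a short proof that
uses none of them. We write $x^*x^{*\top}$ as the cross-moment of two random
vectors, run an elementary filter on each vector, and bound the error by
Cauchy--Schwarz. The same estimator supplies the gradient steps. One argument
covers zero and non-zero mean noise, and it needs neither a fourth moment nor a
known bound on the noise-to-signal ratio.
\end{abstract}

\section{Introduction}

\textbf{Phase retrieval.} An unknown vector $x^*\in\R^n\setminus\{0\}$ is
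observed through sensing vectors $a_i$ and responses
\begin{equation}\label{eq:model}
y_i=\ip{a_i}{x^*}^2+\zeta_i,\qquad i=1,\dots,m.
\end{equation}
The responses do not determine the sign of $x^*$, so the error of an estimate
$x$ is measured by $\dist(x,x^*)=\min\{\|x-x^*\|,\|x+x^*\|\}$.

\textbf{Measurement error model.} The following model contains both the zero
mean and the non-zero mean models of Das and Batra \cite{DB}.

\begin{model}\label{model}
\textbf{(Heavy-tailed noise and strong adversarial corruption.)} Clean samples
are drawn i.i.d.\ from \eqref{eq:model}, with $a_i\sim\mathcal N(0,I_n)$,
$\E[\zeta_i\mid a_i]=\mu$ and
$\operatorname{Var}(\zeta_i\mid a_i)\le\sigma^2$ for unknown constants
$\mu,\sigma$. To produce a \emph{batch} of size $m$, an adversary examines $m$
clean samples and overwrites at most $\epsilon m$ of the pairs $(a_i,y_i)$. The
learner knows $\epsilon$. A batch is \emph{fresh} if its clean samples are
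independent of everything that came before.
\end{model}

Throughout, we write
\[
\rho=\|x^*\|,\qquad R=1+\sigma^2/\rho^4 .
\]

\textbf{Prior work with corrupted sensing vectors:} Buna and Rebeschini
\cite{BR} obtained error $O(\sigma\sqrt\epsilon/\rho)$ for constant $\epsilon$
from $\tilde O(n)$ samples, but their initialization takes exponential time.
Das and Batra \cite[Theorems 4.1 and 5.2]{DB} achieved this in polynomial time.
Das, Chatterjee and Batra \cite{DCB} then obtained near-linear time for a class
of single-index models that includes phase retrieval, assuming $\rho=1$ and
zero mean noise. These three results assume that the noise has a finite fourth
moment. For the noiseless case, see Dong et al.\ \cite{Dong} and the account of
that work in \cite{DB}.

\textbf{Our results:} We reprove the two main theorems of \cite{DB} with a
single, simpler algorithm (Theorem~\ref{thm:main} and
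Remark~\ref{rem:compare}). The only results we import are textbook
concentration bounds and the convergence of the power method. The hypotheses
are weaker: finite noise variance suffices, and the algorithm needs no bound on
$R$.

\section{Techniques}

\textbf{Spectral initialization and gradient descent:} We keep the usual two
stages \cite{NJS,CLS}. An eigenvector computation gives a point near $\pm x^*$,
and a local iteration improves it. As in \cite{PSBR,BR}, each step of the
iteration is a robustly estimated gradient.

\textbf{Prior techniques:} The initialization in \cite{DB} estimates $\rho$,
uses the estimate to truncate the vectors $y_ia_i$, and passes them to the
robust PCA algorithm of Kong et al.\ \cite{Kong}. The Davis--Kahan theorem
relates the output to $x^*$. Non-zero mean noise requires a second algorithm
and analysis, including an eigenvalue guarantee derived from a lemma inside
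\cite{Kong}. The local stage is quoted from \cite{BR} and rests on the robust
mean estimation theorem of \cite{DKP}. The proof in \cite{DCB} also imports
theorems on robust PCA and robust mean estimation.

\subsection{Our technical contribution}

\textbf{A cross-moment in place of a covariance.} Subtracting two samples, as
in \cite{BR}, gives a response $u$ and standard Gaussian vectors $b,c$ with
\[
\E[(ub)\,c^\top]=x^*x^{*\top}.
\]
By Cauchy--Schwarz, the contribution of the outliers to this product is
controlled by their second moments in the two factors $ub$ and $c$. For the
heavy-tailed factor $ub$, it is enough to keep that moment \emph{bounded},
which a filter does. For the factor $c$, the same filter makes it \emph{small}:
the total second moment after filtering is barely above $I$, and the clean
points already supply almost $I$. We thus estimate the whole matrix
$x^*x^{*\top}$ in operator norm, which gives the length and direction of $x^*$
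together. Replacing $c$ by the constant $1$ gives the mean estimator for the
local stage.

\begin{theorem}\textbf{(Informal.)}
In Model~\ref{model}, let $\epsilon$ be at most a small constant times
$R^{-2}$. Then $O(n\log(2n/(\delta\epsilon))/\epsilon)$ samples and polynomial
time suffice to find, with high probability, a point $x$ with
$\dist(x,x^*)=O(\sigma\sqrt\epsilon/\rho)$, up to a term that decays
geometrically in the number of iterations. Here $\delta$ is the failure
probability per iteration.
\end{theorem}

\textbf{Comparison with earlier uses of filtering.} Filtering goes back to
\cite{DKKLMS}. Our filter is a variant of the one in \cite{DK} and
\cite[Appendix A]{DKP}, which lowers the weights of the largest projections and
needs no scale parameter. Comparing the filtered second moment with $I$ is the
standard argument for isotropic mean estimation \cite{DK}. Filtering the
covariates is used for linear regression in \cite{PJL,JLST}. Our contribution
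is to apply these ideas to the two factors of the cross-moment. This removes
robust PCA, the estimation of $\rho$ and the choice of a truncation level.
Truncation appears only in the analysis.

\textbf{Roadmap of the paper.} Section~\ref{sec:prelim} presents the estimator,
and Section~\ref{sec:pr} applies it to phase retrieval.
Appendices~\ref{app:est} and~\ref{app:pr} contain the complete proof of the
main theorem. Appendix~\ref{app:reuse} shows that one batch can be reused.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We use $\|\cdot\|$ for the Euclidean and operator norms. The
letter $C$ denotes an absolute constant that may change between occurrences,
and $C_1$ denotes a sufficiently large absolute constant in a hypothesis. We
take $\delta\in(0,1/2]$. For a list of vectors $z=(z_1,\dots,z_N)$ and weights
$w\in[0,1]^N$, put
\[
A_z(w)=\frac1N\sum_i w_iz_iz_i^\top,\qquad A_z=A_z(\one),\qquad
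\Gamma_k(z)=\max_{|J|\le k}\|A_z(\one_J)\|.
\]

\subsection{Standard facts}

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. Let
$Z_1,\dots,Z_N$ be i.i.d.\ with $\E|Z_1|^j\le\frac{j!}{2}\nu K^{j-2}$ for all
integers $j\ge2$. Then
$|\frac1N\sum_iZ_i-\E Z_1|\le\sqrt{2\nu\lambda/N}+K\lambda/N$, except with
probability $2e^{-\lambda}$.
\item \emph{Nets} \cite[Sections 4.2 and 4.4]{V18}. There are sets of at most
$9^n$ unit vectors $v\in\R^n$ and $9^d$ unit vectors $v'\in\R^d$ such that
$\|M\|\le2\max_{v,v'}|v^\top Mv'|$ for every $n\times d$ matrix $M$.
\item \emph{Gaussian matrices} \cite[Corollary 5.35]{V12}. A $j\times n$
standard Gaussian matrix $Q$ satisfies
$\bigl|\|Qv\|-\sqrt j\bigr|\le\sqrt n+\sqrt{2\lambda}$ for all unit $v$, except
with probability $2e^{-\lambda}$.
\item \emph{Power method} \cite{KW}. Let $A$ be a positive semidefinite
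$d\times d$ matrix and $\theta\in(0,1)$. Using $O(\theta^{-1}\log(2d/\delta'))$
multiplications by $A$, one finds a unit vector $v$ with
$(1+\theta)v^\top Av\ge\|A\|$, except with probability $\delta'$.
\end{enumerate}

\subsection{Symmetrization}

Following \cite{BR}, split a batch of size $m$ into $N=\lfloor m/2\rfloor$
pairs of samples, and map each pair $(a,y),(a',y')$ to
\[
u=\frac{y-y'}2,\qquad b=\frac{a+a'}{\sqrt2},\qquad c=\frac{a-a'}{\sqrt2}.
\]
For clean samples, $b$ and $c$ are independent standard Gaussian vectors. With
$\xi=(\zeta-\zeta')/2$,
\begin{equation}\label{eq:sym}
u=\ip b{x^*}\ip c{x^*}+\xi,\qquad \E[\xi\mid b,c]=0,\qquad
\E[\xi^2\mid b,c]\le\sigma^2 .
\end{equation}
The observed triples $(\tilde u_i,\tilde b_i,\tilde c_i)$ differ from the
i.i.d.\ clean triples $(u_i,b_i,c_i)$ for at most $\epsilon m$ indices. To each
batch we attach the parameters
\begin{equation}\label{eq:param}
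\ell=\lceil\epsilon m+10n+\log(1/\delta)\rceil,\qquad k=4\ell,\qquad
\alpha=\frac{\ell}{N}\le C\Bigl(\epsilon+\frac{n+\log(1/\delta)}m\Bigr).
\end{equation}

\subsection{Robust cross-moment estimation}

\begin{algorithm}[ht]
\caption{$\Filter(\tilde z)$.}\label{alg:filter}
\textbf{Inputs:} vectors $\tilde z_1,\dots,\tilde z_N$ and an integer
$1\le k\le N/3$.\\
\textbf{Output:} weights $w\in[0,1]^N$.
\begin{algorithmic}[1]
\State $w\gets\one$.
\While{$\sum_i(1-w_i)<2k$ and $A_{\tilde z}(w)\ne0$}
\State Find a unit vector $v$ with
$(1+k/N)\,v^\top A_{\tilde z}(w)v\ge\|A_{\tilde z}(w)\|$. Put
$\tau_i=\ip{\tilde z_i}v^2$.
\State Among the indices with $w_i>0$, let $H$ consist of the $k$ with largest
$\tau_i$.
\State $w_i\gets w_i\,(1-\tau_i/\max_{j\in H}\tau_j)$ for each $i\in H$.
\EndWhile
\end{algorithmic}
\end{algorithm}

Given two lists $\tilde p,\tilde q$, run Algorithm~\ref{alg:filter} on each and
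define
\[
\Est(\tilde p,\tilde q)=\frac1N\sum_iw_i\,\tilde p_i\tilde q_i^\top,\qquad
w_i=\min\{\Filter(\tilde p)_i,\Filter(\tilde q)_i\}.
\]
We say that a real function $t=t(u,b,c)$ has \emph{scale} $s>0$ if
$\bigl\|\E[t^2\mid b,c]\bigr\|_{L^2}\le s^2$. We write $\tilde t\tilde b$ for
the observed list with entries
$t(\tilde u_i,\tilde b_i,\tilde c_i)\,\tilde b_i$.

\begin{theorem}\label{thm:est}
\textbf{(Robust cross-moments.)} Let $\alpha\le1/12$, and let $t$ be a fixed
function of scale $s$. Each of the bounds
\[
\bigl\|\Est(\tilde t\tilde b,\one)-\E[tb]\bigr\|\le Cs\,\alpha^{1/2},\qquad
\bigl\|\Est(\tilde t\tilde b,\tilde c)-\E[tbc^\top]\bigr\|\le Cs\,\alpha^{1/4}
\]
holds with probability at least $1-\delta$. Each estimate takes time
$O(m^2n\log(m/\delta))$.
\end{theorem}

The proof is in Appendix~\ref{app:est}. The estimator does not use $s$.

\section{Robust Phase Retrieval with zero or non-zero mean noise}
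\label{sec:pr}

We state the main theorem first, and then its two ingredients. For $x\ne0$,
define
\[
t_x(u,b,c)=\bigl(u-\ip bx\ip cx\bigr)\frac{\ip cx}{2\|x\|^2}.
\]
The vector $\E[t_xb]$ is a gradient step, with step size $1/(4\|x\|^2)$, for
the risk $\frac12\E(u-\ip bx\ip cx)^2$.

\begin{algorithm}[ht]
\caption{Robust phase retrieval.}\label{alg:main}
\textbf{Inputs:} $\epsilon$, $\delta$, one batch of size $m_0$, and $P$ fresh
batches of size $\tilde m$, all symmetrized.\\
\textbf{Output:} $x_P$ (or $0$, if some step is undefined).
\begin{algorithmic}[1]
\State \textbf{Initialization:} On the first batch, let $M$ be the symmetric
part of $\Est(\tilde u\tilde b,\tilde c)$. Set $x_0=\sqrt\lambda\,v$, where
$\lambda$ is the largest eigenvalue of $M$ and $v$ is a corresponding unit
eigenvector.
\State \textbf{Descent:} For $j=0,\dots,P-1$, use the next batch to set
$x_{j+1}=x_j+\Est(\tilde t_{x_j}\tilde b,\one)$.
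\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In Model~\ref{model}, suppose that
\[
\epsilon\le\frac1{C_1R^2},\qquad m_0\ge C_1R^2\bigl(n+\log(1/\delta)\bigr),
\qquad \tilde m\ge C_1R\bigl(n+\log(1/\delta)\bigr).
\]
With probability at least $1-(P+1)\delta$, Algorithm~\ref{alg:main} returns
$x_P$ with
\[
\frac{\dist(x_P,x^*)}{\|x^*\|}\le\Bigl(\frac34\Bigr)^P+
C\frac{\sigma}{\|x^*\|^2}\left(\sqrt{\frac n{\tilde m}}+
\sqrt{\frac{\log(1/\delta)}{\tilde m}}+\sqrt\epsilon\right).
\]
The initialization takes time $\tilde O(m_0^2n)$. Each descent step is one
robust mean estimate, which takes time $\tilde O(\tilde m^2n)$.
\end{theorem}

\begin{remark}\label{rem:compare}
\textbf{(Recovering Theorems 4.1 and 5.2 of \cite{DB}.)} Those theorems assume
a known bound $r\ge K_4/\rho^2$, where $K_4^4$ is the fourth moment of the
noise. They require
\[
\epsilon\le\frac1{C(1+r^2)^2},\qquad
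m_2\ge\frac{Cn(1+r^2)}{\epsilon}\log\frac{2n}{\delta\epsilon},\qquad
\tilde m\ge Cr^2\max\{n\log n,\log(1/\delta)\},
\]
where $m_2$ is the size of the batch used for PCA. (Theorem 5.2 asks for a
larger $m_2$.) Their conclusion is the bound above, with $n\log n$ in place of
$n$ and $C\exp(-P(1-\sqrt\epsilon)/C)$ in place of $(3/4)^P$. Since
$\sigma\le K_4$, we have $R\le1+r^2$. So for $r\ge1$ both theorems follow from
Theorem~\ref{thm:main} with $m_0=m_2$. The cost also matches:
$\tilde O(m_2^2n)$ for initialization, as in \cite[Theorem 3.2]{DB}, followed
by $P$ robust mean estimates.

For $r<1$ the same deduction applies if the factor $r^2$ in the condition on
$\tilde m$ is read as $1+r^2$, as it is written in \cite[Appendix F.2]{DB}.
Taken literally, the condition allows $\tilde m=1$ when $r$ is tiny. The error
bound holds even then: apply Proposition~\ref{prop:reuse} to the batch of size
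$m_2$, at a cost of $\tilde O(m_2^2n)$ per step.
\end{remark}

The first ingredient is local convergence, proved in Appendix~\ref{app:gd}.

\begin{theorem}\label{thm:gd}
\textbf{(Gradient descent.)} Suppose that the descent batches have
$\alpha\le1/(C_1R)$ and that $\dist(x_0,x^*)\le\rho/4$. With probability at
least $1-P\delta$,
\[
\dist(x_P,x^*)\le(3/4)^P\rho+C\sigma\sqrt\alpha/\rho.
\]
\end{theorem}

\subsection{Robust spectral initialization}

By \eqref{eq:sym}, $\E[ubc^\top]=x^*x^{*\top}$. Theorem~\ref{thm:est} therefore
places $M$ close to this rank-one matrix. This gives the second ingredient,
proved in Appendix~\ref{app:init}.

\begin{theorem}\label{thm:init}
\textbf{(Spectral initialization.)} If the first batch has
$\alpha\le1/(C_1R^2)$, then $\dist(x_0,x^*)\le\rho/4$ with probability at least
$1-\delta$.
\end{theorem}

Theorems~\ref{thm:gd} and~\ref{thm:init}, together with \eqref{eq:param}, give
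the error bound of Theorem~\ref{thm:main}. The running time follows from
Theorem~\ref{thm:est}, since diagonalizing $M$ costs $\tilde O(n^3)$ and
$n\le m_0$.

\section{Conclusion}

One filter and the Cauchy--Schwarz inequality suffice for both stages of robust
Gaussian phase retrieval. The known covariance of the sensing vectors does the
work previously assigned to robust PCA. Our filter takes time quadratic in the
batch size, as the algorithm of \cite{DB} does. It would be interesting to
reach the near-linear time of \cite{DCB} with an equally short proof.

\begin{thebibliography}{99}
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{BR} A.~Buna and P.~Rebeschini. Robust gradient descent for phase
retrieval. AISTATS 2025. arXiv:2410.10623.
\bibitem{CLS} E.~Cand\`es, X.~Li and M.~Soltanolkotabi. Phase retrieval via
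Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61,
2015.
\bibitem{DB} S.~Das and J.~Batra. Tractable Gaussian phase retrieval with heavy
tails and adversarial corruption with near-linear sample complexity. AISTATS
2026, PMLR 300:4744--4752. Numbering refers to arXiv:2601.18245.
\bibitem{DCB} S.~Das, S.~Chatterjee and J.~Batra. Convex basins in single-index
model loss landscapes: applications to robust recovery under strong adversarial
corruption. arXiv:2605.29497, 2026.
\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and
A.~Stewart. Robust estimators in high dimensions without the computational
intractability. FOCS 2016.
\bibitem{DK} I.~Diakonikolas and D.~Kane. Recent advances in algorithmic
high-dimensional robust statistics. arXiv:1911.05911, 2019.
\bibitem{DKP} I.~Diakonikolas, D.~Kane and A.~Pensia. Outlier robust mean
estimation with subgaussian rates via stability. NeurIPS 2020.
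arXiv:2007.15618.
\bibitem{Dong} H.~Dong et al. Outlier-robust phase retrieval in nearly-linear
time. Manuscript, 2025.
\bibitem{JLST} A.~Jambulapati, J.~Li, T.~Schramm and K.~Tian. Robust regression
revisited: acceleration and improved estimation rates. arXiv:2106.11938, 2021.
\bibitem{Kong} W.~Kong, R.~Somani, S.~Kakade and S.~Oh. Robust meta-learning
for mixed linear regression with small batches. NeurIPS 2020.
\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest
eigenvalue by the power and Lanczos algorithms with a random start.
\emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{NJS} P.~Netrapalli, P.~Jain and S.~Sanghavi. Phase retrieval using
alternating minimization. \emph{IEEE Trans. Signal Process.} 63, 2015.
\bibitem{PJL} A.~Pensia, V.~Jog and P.-L.~Loh. Robust regression with covariate
filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.
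\bibitem{PSBR} A.~Prasad, A.~S.~Suggala, S.~Balakrishnan and P.~Ravikumar.
Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B} 82,
2020.
\bibitem{V12} R.~Vershynin. Introduction to the non-asymptotic analysis of
random matrices. In \emph{Compressed Sensing}, Cambridge University Press,
2012.
\bibitem{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\end{thebibliography}

\appendix

\section{Guarantees of the Cross-Moment Estimator}\label{app:est}

We prove Theorem~\ref{thm:est} from three lemmas. The first two are
deterministic and assume that each vector $v$ in Algorithm~\ref{alg:filter}
meets its specification.

\begin{lemma}\label{lem:filter}
\textbf{(Filtering a list.)} Suppose that $\tilde z$ and $z$ agree outside a
set $B$ of at most $k$ indices. Then $\Filter(\tilde z)$ stops within $2k$
rounds, and its output satisfies
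\[
\sum_i(1-w_i)\le3k,\qquad
\|A_{\tilde z}(w)\|\le(1+k/N)\bigl(\|A_z\|+2\Gamma_k(z)\bigr).
\]
\end{lemma}

\begin{proof}
Each round sets a new weight to zero and removes total weight at most $k$. This
bounds the number of rounds and the weight removed.

For the last bound we may assume that $A_{\tilde z}(w)\neq0$ at the end. Then
weight at least $2k$ was removed, of which at most $k$ came from $B$. So in
some round $B$ lost no more weight than its complement. At the start of that
round,
\[
\sum_{i\in B\cap H}w_i\tau_i\le\sum_{i\in H\setminus B}\tau_i,
\qquad\text{and also}\qquad
\sum_{i\in B\setminus H}w_i\tau_i\le\sum_{i\in H\setminus B}\tau_i .
\]
The second inequality holds because $|B\setminus H|\le|H\setminus B|$, and
$w_i\tau_i\le\min_{j\in H}\tau_j$ for $i\notin H$. Since $\tau_i=\ip{z_i}v^2$
for $i\notin B$, in that round we have
$v^\top A_{\tilde z}(w)v=\frac1N\sum_iw_i\tau_i\le\|A_z\|+2\Gamma_k(z)$. The
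bound follows from the choice of $v$, because weights never increase.
\end{proof}

\begin{lemma}\label{lem:cs}
\textbf{(Filtering both factors.)} Suppose that $(\tilde p,\tilde q)$ and
$(p,q)$ agree outside a set $B$ of at most $k$ indices. If $\|A_p\|\le S^2$ and
$\max\{\|A_q-I\|,\Gamma_k(q),k/N\}\le\eta$, then
\[
\Bigl\|\Est(\tilde p,\tilde q)-\frac1N\sum_ip_iq_i^\top\Bigr\|\le10S\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $w$ be the weights used by $\Est$. Let $\beta_i=w_i\one_{i\in B}$ be the
bad weight kept, and $\gamma_i=1-w_i\one_{i\notin B}$ the good weight lost.
Then
\begin{equation}\label{eq:split}
\Est(\tilde p,\tilde q)-\frac1N\sum_ip_iq_i^\top
=\frac1N\sum_i\beta_i\tilde p_i\tilde q_i^\top
-\frac1N\sum_i\gamma_ip_iq_i^\top .
\end{equation}
We have $0\le\gamma_i\le1$ and, by Lemma~\ref{lem:filter},
$\sum_i\gamma_i\le7k$. Hence $\sum_i\gamma_i\ip{q_i}v^2$ is at most the sum of
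the $\min\{7k,N\}$ largest values $\ip{q_i}v^2$, so $\|A_q(\gamma)\|\le7\eta$.
Lemma~\ref{lem:filter} and $k/N\le\min\{\eta,1/3\}$ also give
\[
\|A_{\tilde p}(w)\|\le4S^2,\qquad
\|A_{\tilde q}(w)\|\le(1+k/N)(1+3\eta)\le1+5\eta .
\]
Therefore
\[
A_{\tilde q}(\beta)=A_{\tilde q}(w)-A_q+A_q(\gamma)
\preceq\bigl((1+5\eta)-(1-\eta)+7\eta\bigr)I=13\eta I .
\]
By Cauchy--Schwarz, the norm of \eqref{eq:split} is at most
\[
\sqrt{\|A_{\tilde p}(\beta)\|\,\|A_{\tilde q}(\beta)\|}
+\sqrt{\|A_p(\gamma)\|\,\|A_q(\gamma)\|}
\le(\sqrt{52}+\sqrt7)S\sqrt\eta\le10S\sqrt\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clean}
\textbf{(Clean samples.)} In the setting of Theorem~\ref{thm:est}, let $q=1$ or
$q=c$. Put $T=s/\sqrt\alpha$, $\bar t=t\one_{|t|\le T}$ and $p=\bar tb$. Except
with probability $e^{-\epsilon m}\delta/10$, the clean triples satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\bar t_i\ne t_i$ for at most $3\ell$ indices;
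\item $\|\frac1N\sum_ip_iq_i^\top-\E[tbq^\top]\|\le28s\sqrt\alpha$ and
$\|A_p\|\le28s^2$;
\item $\|A_c-I\|\le C\sqrt\alpha$ and $\Gamma_k(c)\le C\sqrt\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\E t^2\le s^2$, we have $\Pr(|t|>T)\le\alpha$. The number $Y$ of
truncated indices thus has $\E e^Y\le e^{(e-1)\ell}$, and
$\Pr(Y>3\ell)\le e^{-\ell}$.

(b) For unit vectors $v,v'$, let $f$ be either $\ip bv\ip q{v'}$ or
$\ip bv\ip b{v'}$. Cauchy--Schwarz and the Gaussian moments give
$\E f^{2j}\le(4j-1)!!\le(4^jj!)^2$. Conditioning on $(b,c)$ and using
Cauchy--Schwarz again,
\begin{equation}\label{eq:mom}
\E[t^2|f|^j]\le s^24^jj!\qquad(j\ge1).
\end{equation}
So both $Z=\bar tf$ and $Z=\bar t^2f/T$ satisfy (F1) with $\nu=32s^2$ and
$K=4T$. For $\lambda=\ell$, the deviation in (F1) is
$8s\sqrt\alpha+4T\alpha=12s\sqrt\alpha$. A union bound over the nets in (F2)
shows that, except with probability $4\cdot81^ne^{-\ell}$,
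\[
\Bigl\|\frac1N\sum_ip_iq_i^\top-\E[pq^\top]\Bigr\|\le24s\sqrt\alpha,\qquad
\|A_p-\E[pp^\top]\|\le24s\sqrt\alpha\,T=24s^2 .
\]
Finally, \eqref{eq:mom} with $j=1$ gives $\|\E[pp^\top]\|\le4s^2$. As
$|t-\bar t|\le t^2/T$, it also gives
$\|\E[(t-\bar t)bq^\top]\|\le4s^2/T=4s\sqrt\alpha$.

(c) Apply (F3) with $\lambda=\ell$ to the matrix with rows $c_i$. Since
$n\le\ell$, this gives the first bound. Next apply it with
$\lambda=\ell+k\log(eN/k)$ to each of the at most $(eN/k)^k$ submatrices with
$k$ rows. This gives $\Gamma_k(c)\le C\alpha\log(1/\alpha)\le C\sqrt\alpha$.
Each of the two bounds fails with probability at most $2e^{-\ell}$.

The total failure probability is at most
$9\cdot81^ne^{-\ell}\le e^{-\epsilon m}\delta/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Count the truncated indices as corrupted. By Lemma~\ref{lem:clean}(a), the
observed lists $(\tilde t\tilde b,\tilde q)$ agree with $(p,q)$ outside at most
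$\epsilon m+3\ell\le k$ indices. Apply Lemma~\ref{lem:cs} with $S^2=28s^2$. For
$q=1$ take $\eta=k/N=4\alpha$, and for $q=c$ take $\eta=C\sqrt\alpha$. Adding
the error in Lemma~\ref{lem:clean}(b) gives the two bounds.

The two filters need at most $4k$ vectors $v$. Compute each by (F4) with
$\theta=k/N$ and $\delta'=\delta/(8k)$, which adds $\delta/2$ to the failure
probability. One matrix-vector product costs $O(Nn)$, so filtering costs
$O(N^2n\log(N/\delta))$. Forming the estimate costs $O(Nn^2)$, and $n\le N$.
\end{proof}

\section{Proofs for Robust Phase Retrieval}\label{app:pr}

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

\begin{proof}
Choose the sign of $x^*$ so that $\|x_0-x^*\|\le\rho/4$. Consider one step from
a fixed point $x=x^*+h$, where $\|h\|\le D$ and $0<D\le\rho/4$. Then
$\frac34\rho\le\|x\|\le\frac54\rho$. Put $\kappa=\ip hx/\|x\|^2$, so that
$|\kappa|\le1/3$. By \eqref{eq:sym},
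$\E[t_xb]=\frac12\bigl((1-\kappa)x^*-x\bigr)$. Since $h-\kappa x$ is the
projection of $h$ onto $x^\perp$,
\begin{equation}\label{eq:contract}
\|x+\E[t_xb]-x^*\|=\tfrac12\|(h-\kappa x)+\kappa h\|\le\tfrac23D .
\end{equation}
Next, $u-\ip bx\ip cx=\xi-\ip bh\ip cx-\ip b{x^*}\ip ch$, and so
\[
\E[t_x^2\mid b,c]\le
\Bigl(\sigma^2+\bigl(\ip bh\ip cx+\ip b{x^*}\ip ch\bigr)^2\Bigr)
\frac{\ip cx^2}{4\|x\|^4}.
\]
By H\"older's inequality and the Gaussian moments, $t_x$ has scale
$s=C(D+\sigma/\rho)$. By Theorem~\ref{thm:est}, with probability at least
$1-\delta$ the next iterate $x^+$ satisfies
\begin{equation}\label{eq:step}
\|x^+-x^*\|\le\tfrac23D+C\sqrt\alpha\,(D+\sigma/\rho)\le\tfrac34D+\omega,
\qquad \omega:=C\sigma\sqrt\alpha/\rho\le\rho/16 .
\end{equation}
The last two inequalities use $\alpha\le1/(C_1R)$.

Set $D_0=\rho/4$ and $D_{j+1}=\frac34D_j+\omega$. Then $D_j\le\rho/4$ for all
$j$, and $D_P\le(3/4)^P\rho+4\omega$. Each batch is fresh, so we may condition
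on the past and apply \eqref{eq:step} with $x=x_j$ and $D=D_j$. By induction,
$\|x_P-x^*\|\le D_P$ with probability at least $1-P\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}\label{app:init}

\begin{proof}
By \eqref{eq:sym}, $\|\E[u^2\mid b,c]\|_{L^2}\le3\rho^4+\sigma^2\le3R\rho^4$.
Theorem~\ref{thm:est} with $t=u$ gives, with probability at least $1-\delta$,
\[
\|M-x^*x^{*\top}\|\le C\sqrt R\,\alpha^{1/4}\rho^2\le\rho^2/16 .
\]
By Weyl's inequality, the top eigenvalue of $M$ is positive and all others have
absolute value at most $\rho^2/16$. Thus $\|M-x_0x_0^\top\|\le\rho^2/16$. Put
$g=x_0+x^*$ and $h=x_0-x^*$. The shorter of these vectors has length
$\dist(x_0,x^*)$, and the longer has length at least $\rho$. Hence
\[
\frac{\rho^2}8\ge\|x_0x_0^\top-x^*x^{*\top}\|
=\frac{\|gh^\top+hg^\top\|}2=\frac{\|g\|\|h\|+|\ip gh|}2
\ge\frac\rho2\dist(x_0,x^*).\qedhere
\]
\end{proof}

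\section{Reusing One Batch}\label{app:reuse}

This section is not needed for Theorem~\ref{thm:main}. It covers the last case
of Remark~\ref{rem:compare}. It also answers the question in
\cite[Remark 4.3]{DB} of whether the descent can run on a single batch.

\begin{proposition}\label{prop:reuse}
Let $0<\epsilon\le1/(C_1R^2)$ and
$m\ge C_1n\log(2n/(\delta\epsilon))/\epsilon$. Run Algorithm~\ref{alg:main}
with the same batch of size $m$ in every step. With probability at least
$1-(P+1)\delta$,
\[
\dist(x_P,x^*)\le(3/4)^P\rho+C\sigma\sqrt\epsilon/\rho.
\]
\end{proposition}

\begin{proof}
Here $\alpha\le C\epsilon$, so Theorem~\ref{thm:init} applies. Fix one of the
deterministic radii $D=D_j$, and take $s=C(D+\sigma/\rho)\ge D$ as before. It
suffices to prove \eqref{eq:step}, with a larger constant, for a point $x$ that
may depend on the batch and lies in one of the two balls of radius $D$ around
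$\pm x^*$.

Differentiation shows that on each ball the map $z_i(x)=t_x(u_i,b_i,c_i)b_i$ is
Lipschitz with constant
\[
L_i=C\|b_i\|\|c_i\|\bigl(\|b_i\|\|c_i\|+|\xi_i|/\rho^2\bigr).
\]
We have $\E L_i\le Cn^2\sqrt R\le m^2$. So $\max_iL_i\le10m^3/\delta$, except
with probability $\delta/10$.

Take a net of mesh $\delta D/(10m^4)$ in each ball. Together the nets have at
most $2(30m^4/\delta)^n$ points, which is at most $e^{\epsilon m}$ by the
assumption on $m$. Hence, except with probability $\delta/10$,
Lemma~\ref{lem:clean} holds with $q=1$ and $t=t_{x'}$ for all net points $x'$
at once.

Given $x$, let $x'$ be the nearest net point in its ball, and let $p$ be the
truncated list for $t_{x'}$. Both $\|x-x'\|$ and $\|z_i(x)-z_i(x')\|$ are at
most $D/m\le s\sqrt\alpha$. Consider the list
\[
p'_i=p_i+z_i(x)-z_i(x').
\]
It agrees with $\tilde t_x\tilde b$ outside the at most $k$ corrupted or
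truncated indices. Its mean is within $29s\sqrt\alpha$ of $\E[t_{x'}b]$, and
$\|A_{p'}\|\le49s^2$. By Lemma~\ref{lem:cs} with $\eta=4\alpha$, the next
iterate is within $Cs\sqrt\alpha$ of $x'+\E[t_{x'}b]$. Now \eqref{eq:contract},
applied at $x'$, gives \eqref{eq:step}. Including the power method, each step
fails with probability at most $\delta/10+\delta/10+\delta/2\le\delta$.
\end{proof}

\end{document}
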